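# The Weight Decay Cliff: What Annealing Cannot Undo in Scale-Invariant Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), a slightly larger local weight decay can cost much accuracy. FedNAR anneals the weight decay and clips it together with the gradient, and is reported to recover from a poor initial value. We prove limits on such recovery for scale-invariant losses, the standard model of networks with normalization layers, under exact gradients, full participation and plain averaging.

For every number $\tau\ge20$ of local steps, we construct two clients in the plane with an explicit critical total weight decay. Take annealing factor $1-\epsilon$, initial learning rate a small multiple of $\sqrt\epsilon$, and a large enough clipping threshold. As $\epsilon\to0$, the late squared gradient norm is $O(\epsilon)$ below the critical value and at least an absolute constant above it.

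We then ask whether another schedule helps. For $\tau\ge2$ and no clipping, a non-increasing schedule $(l_t)$ drives the gradient to zero on all runs with bounded effective learning rate and summable weight decay if and only if $\sum_t l_t=\infty$ and $\liminf_t l_t^{-2}\sum_{s>t}l_s^2=0$. This excludes all polynomial and exponential schedules. With a finite clipping threshold, every non-increasing, non-summable schedule with a small first step is defeated on our two clients by some finite period of weight decay.

## 1 Introduction

FL trains a shared model by alternating local gradient steps with averaging [2]. The local steps usually include weight decay. Li et al. [1] found that accuracy falls abruptly once the weight decay passes its best value, and that the fall is milder with fewer local steps or more similar clients. Their method, FedNAR, lets the weight decay vanish exponentially and clips it jointly with the gradient. They prove an error bound for globally smooth losses, and they observe in experiments that the method corrects an excessive initial weight decay.

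Normalization layers make a loss invariant to the scale of the weights that precede them [3]. Such a loss is smooth on the unit sphere but not near the origin, so the analysis of [1] does not cover it. Weight decay then acts only through the *effective learning rate* $l/\|x\|^2$. With one local step, annealed weight decay inflates this rate by a bounded factor, which a decaying learning rate eventually absorbs. This suggests the following question:

*With several local steps, can annealing still undo an excessive initial weight decay, and which schedules achieve this?*

We show that the damage can be permanent. Averaging shrinks the model, and past a critical weight decay this shrinkage keeps pace with the annealing forever.

**Our contributions.** All results concern scale-invariant losses, exact gradients, full participation and plain averaging.

- For each $\tau\ge20$ we give a two-client instance with an absorbing set on which the gradient is at least $1/200$. For small per-step weight decay, this set survives every clipping threshold and slow exponential annealing. The values $\tau=20$ and $0.998$ used in [1] are covered (Theorem 2).
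- On this instance we locate the critical weight decay exactly, in the limit of slow annealing and for large clipping thresholds. With one local step there is no cliff (Theorem 3).
- For every $\tau\ge2$ we characterize the non-increasing schedules under which all unclipped runs with bounded effective learning rate and summable weight decay become stationary. They must contain arbitrarily abrupt drops (Theorem 4).
- On the two-client instance, and for a small first step, those schedules let FedAvg recover from every finite period of small weight decay. No non-increasing, non-summable schedule does this for FedNAR with a finite threshold (Theorem 5).

### 1.1 Related work

The effect of weight decay on the effective learning rate was identified in [6]. Arora, Li and Lyu [3] proved that gradient descent on scale-invariant parameters converges for every fixed learning rate, because each step increases the norm. Li et al. [5] proved robustness to the initial scale in the presence of weight decay. The rescaling by which we remove weight decay from the recursion is due to Li and Arora [4]. Small norms are known to cause periodic instabilities and loss spikes [7, 8], and temporary weight decay has been observed to leave a lasting norm deficit [9]. These works concern centralized training.

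That averaging shortens vectors is elementary, and we claim no novelty for this mechanism. Defazio [10] discusses shrinking norms in schedule-free training. In FL, Du et al. [11] argue that scale invariance balances the clients' norms, and Li et al. [12] shrink the global model on purpose.

For globally smooth losses, lower bounds on client drift are known [13], and the drift bias can be reduced by decaying the learning rate [14]. The error in Theorems 2 and 3 persists as the learning rate tends to zero. It also differs from the clipping bias of [15, 16], since it is present without clipping. The last step of Theorem 5 does use the cancellation of opposite clipped gradients noted in [15]. To our knowledge, the cliff, its permanence under annealing, and the characterization of schedules have not appeared in the literature.

## 2 Preliminaries: federated optimization with scale-invariant losses

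There are $M$ clients, and the objective is $F=\frac1M\sum_iF_i$.

**Assumption 1 (Scale invariance).** Each $F_i:\mathbb R^d\setminus\{0\}\to\mathbb R$ is $C^2$, and $F_i(cx)=F_i(x)$ for all $c>0$.

We assume this throughout. It implies
$$\langle x,\nabla F_i(x)\rangle=0,\qquad \nabla F_i(cx)=\nabla F_i(x)/c .$$
In particular, gradients and Hessians are bounded on $\{\|x\|\ge1/2\}$.

> **Algorithm 1: Round $t$ of FedNAR [1]**
>
> **Input:** model $x^{t-1}$, learning rate $l_t>0$, weight decay $u_t\in[0,1)$, threshold $A\in(0,\infty]$.
>
> 1. Client $i$ starts at $x=x^{t-1}$ and repeats $\tau$ times:
> $$g=\nabla F_i(x),\qquad \omega=\min\Big\{1,\frac{A}{\|g+u_tx/l_t\|}\Big\},\qquad x\leftarrow x-\omega\,(l_tg+u_tx).$$
> 2. The server sets $x^t$ to the average of the $M$ results.

A step is *clipped* if $\omega<1$. The case $A=\infty$ is FedAvg with weight decay. A *run* is a sequence of nonzero models generated in this way. Write
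$$r_t=\|x^t\|,\qquad \theta^t=\frac{x^t}{r_t},\qquad \eta_t=\frac{l_t}{r_{t-1}^2},\qquad \zeta(\theta)^2=\frac1M\sum_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2 .$$
As in [3], we measure stationarity on the unit sphere, by $\|\nabla F(\theta^t)\|$. All proofs are in Appendix A.

## 3 An analytical study of weight decay

We first describe a round with a small effective learning rate.

**Lemma 1.** *There are $C,\eta_0>0$, depending only on the losses and on $\tau\ge1$, with the following property. Suppose round $t$ is unclipped and $\eta_t,u_t\le\eta_0$. Put $g_t=\nabla F(\theta^{t-1})$. Then*
$$\frac{r_t^4}{(1-u_t)^{4\tau}r_{t-1}^4}=1+2\tau\eta_t^2\Big(\|g_t\|^2-(\tau-1)\zeta(\theta^{t-1})^2+e_t\Big),\qquad |e_t|\le C(\eta_t+u_t),\tag{1}$$
$$F(\theta^t)\le F(\theta^{t-1})-\tfrac12\tau\eta_t\|g_t\|^2+C\eta_t^3,\qquad \|\theta^t-\theta^{t-1}\|\le C\eta_t.\tag{2}$$

The negative term in (1) requires both several local steps and heterogeneous clients. To sum it over rounds, define
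$$P_t=\prod_{s\le t}(1-u_s)^\tau,\qquad z_t=\frac{r_t}{P_tr_0},\qquad h_t=\frac{l_t}{(P_{t-1}r_0)^2},\qquad H_t=\sum_{s\le t}h_s^2 .$$

**Theorem 1.** *Suppose that $\Omega=\{\theta:\|\theta\|=1,\ F(\theta)\le c\}$ contains exactly one critical point $\theta^*$ of $F$, and that $F(\theta^*)<c$. For every $\beta>0$ there is $\bar\eta>0$ such that the following holds. If $\theta^0\in\Omega$, and rounds $s=1,\dots,t$ are unclipped with $\eta_s,u_s\le\bar\eta$, then $\theta^t\in\Omega$ and*
$$\big|z_t^4-1+2\tau(\tau-1)\zeta(\theta^*)^2H_t\big|\le\beta(1+H_t).$$

For $\tau\ge2$ and $\zeta(\theta^*)>0$, the run therefore has a finite budget of squared learning rates. Weight decay multiplies the cost of round $t$ by $P_{t-1}^{-4}$, and this factor remains after the weight decay has stopped.

Theorem 1 does not say what happens when the budget runs out. The steps then become large or clipped, and large steps could restore the norm. We next give an instance on which the run does not recover.

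## 4 The cliff and its analysis

### 4.1 A two-client instance

Fix $\tau\ge20$ and $D>0$ with $\tau D^2\le5/4$, so that $D\le1/4$. Put
$$\kappa=1.01,\qquad \nu=D/1000,\qquad \epsilon_0=D^2/30 .$$
Let $\chi$ be a smooth odd function with $\chi(\phi+\pi)=-\chi(\phi)$, with $\chi'>0$ on $(-\nu,\nu)$, and with $\chi=1$ on $[\nu,\pi-\nu]$. Then $f(\phi)=\int_0^\phi\chi$ is a smoothed angular distance. In polar coordinates $(r,\phi)$ on $\mathbb R^2$, define
$$F_1=\kappa f(\phi),\qquad F_2=f(\phi-D).\tag{3}$$
The clients prefer the directions $0$ and $D$, which may be arbitrarily close.

The average $F$ has two critical directions: a nondegenerate minimum $\phi^*\in(0,\nu)$, where $\zeta=1$, and the maximum $\phi^*+\pi$. Moreover,
$$\|\nabla F(\theta)\|\ge(\kappa-1)/2=1/200\qquad\text{whenever }\phi\in[\nu,D].\tag{4}$$

Let $\phi_t$ be the angle of $x^t$. We measure the angular size of a local step by
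$$a_t=\min\{l_t/r_{t-1}^2,\ l_tA/r_{t-1}\}.$$

**Condition 1.** The schedule $(l_t)$ is non-increasing, $\phi_0\in[0,D]$, $l_1/r_0^2\le0.41D$, and $\tau u_t\le\epsilon_0$ for all $t$.

### 4.2 An absorbing set and the critical weight decay

**Theorem 2.** *Run Algorithm 1 on (3) under Condition 1, with any $A\in(0,\infty]$. Then $\phi_t\in[0,D]$ and $a_t\le0.41D$ for all $t$. Suppose also that $a_{t_0}\ge3D/(4\tau)$, and that $l_{t+1}\ge(1-\epsilon_0)l_t$ for all $t\ge t_0$. Then*
$$a_t\ge\frac{3D}{4\tau}\quad\text{and}\quad\|\nabla F(\theta^t)\|\ge\frac1{200}\qquad\text{for every }t\ge t_0 .$$

For $\tau=20$ and $D=1/4$ we have $\epsilon_0=1/480$. The theorem then allows the decay factor $0.998$ and any weight decay $u_t\le10^{-4}$.

We now determine when a run with small steps falls into this set. Take $r_0=1$, $\phi_0\in[0,D]$, and the exponential schedules
$$l_t=\lambda\sqrt\epsilon\,(1-\epsilon)^{t-1},\qquad u_t=\frac{w\epsilon}{\tau}(1-\epsilon)^{t-1}.\tag{5}$$
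Here $w=\tau\sum_tu_t$ is the total weight decay, and $\sqrt\epsilon$ is the usual learning-rate scale for a horizon of order $1/\epsilon$. The function
$$\Psi(w)=2\int_0^1y\,e^{4w(1-y)}\,dy=\frac{e^{4w}-1-4w}{8w^2}$$
increases from $\Psi(0)=1$ to infinity.

**Theorem 3.** *Fix the instance (3) and $\lambda>0$ with $\tau(\tau-1)\lambda^2<1$. Let $w^*$ solve*
$$\tau(\tau-1)\lambda^2\,\Psi(w^*)=1 .$$
*For every $w\ge0$ with $w\ne w^*$ there are $A_0,C,\epsilon_1>0$ such that, under (5), for all $A\in[A_0,\infty]$, $\epsilon\le\epsilon_1$ and $t\ge C/\epsilon$:*

*(a) if $w<w^*$, then $\|\nabla F(\theta^t)\|^2\le C\epsilon$;*

*(b) if $w>w^*$, then $\|\nabla F(\theta^t)\|\ge1/200$.*

*If the same losses are trained with one local step, so that $\tau=1$ in Algorithm 1 and in (5), then the conclusion of (a) holds for every $w\ge0$.*

### 4.3 Understanding the cliff

**Comparison with the guarantee of FedNAR.** For a fixed threshold and bounded iterates, the error terms stated in [1, Theorem 2] are $O(\epsilon)$ under (5). On our instance, an error of this order extends to the late iterates below $w^*$ and fails to extend above it. There is no contradiction, since [1] assumes global smoothness and bounds the best iterate. Their analysis controls the norm from above, whereas here it must be controlled from below.

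**Why the failure is permanent.** At the lower edge of the absorbing set, averaging removes a fraction of order $D^2$ from the norm in each round. This outweighs the decay of $l_t$. At the upper edge, at least one client oscillates across its minimizer and restores the norm. Between the edges, the clients travel far enough that their average stays away from the minimizer of $F$.

## 5 Which schedules recover

### 5.1 An exact condition without clipping

Call a run *tame* if its effective learning rate is bounded, in the sense that $\sup_t l_t/r_t^2<\infty$. For a schedule $(l_t)$, put
$$T_t=\sum_{s>t}l_s^2,\qquad R_t=T_t/l_t^2\in(0,\infty].$$

**Theorem 4.** *Fix $\tau\ge2$, $A=\infty$ and a positive non-increasing schedule $(l_t)$. The following are equivalent.*

*(i) For all losses satisfying Assumption 1, all initial points and all summable $(u_t)$, every tame run has $\nabla F(\theta^t)\to0$.*

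*(ii) $\sum_tl_t=\infty$ and $\liminf_tR_t=0$.*

*If (ii) fails, then (i) already fails for two clients in $\mathbb R^3$ with $u_t=0$.*

**Discussion.** For $\tau=1$, the Robbins–Monro conditions $\sum l_t=\infty$ and $\sum l_t^2<\infty$ [17] suffice (Appendix A.4). A second local step changes the answer. Since $R_t\ge(l_{t+1}/l_t)^2$, condition (ii) forces $\liminf l_{t+1}/l_t=0$. Polynomial decay, exponential decay, and step decay by any fixed factor therefore all fail.

Valid schedules do exist. For $j=1,2,\dots$, use the rate $2^{-3^j}$ for $2^{3^j}$ rounds. Each stage adds $1$ to $\sum l_t$, and $R_t\le2\cdot2^{-3^j}$ at the end of stage $j$.

### 5.2 Clipping removes the remedy

A *pulse of length $N$* is the weight decay $u_t=u$ for $t\le N$ and $u_t=0$ afterwards. It lies below an exponentially decaying sequence, as the framework of [1] requires.

**Theorem 5.** *Fix the instance (3), a threshold $A<\infty$ and $0<u\le\epsilon_0/\tau$. Take any initial point and schedule as in Condition 1, with $\sum_tl_t=\infty$.*

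*(a) For infinitely many $N$, FedNAR with a pulse of length $N$ has $\|\nabla F(\theta^t)\|\ge1/200$ for all $t>N$.*

*(b) If also $\liminf R_t=0$, then FedAvg has $\nabla F(\theta^t)\to0$ for every $N$. So does FedNAR when $N=0$ and $r_0$ is large enough.*

On this instance, a suitable schedule thus makes the unclipped method recover from every pulse, while no such schedule exists for the co-clipped method.

## 6 Limitation

Theorems 2, 3 and 5 concern a constructed instance and require $\tau\ge20$. We do not treat $w=w^*$. The sufficiency part of Theorem 4 assumes tameness, which we verify for (3) under Condition 1 but not in general. Its counterexample depends on a lower bound for $R_t$ and starts in a plane of symmetry.

Real networks have several normalized blocks as well as unnormalized parameters. Gradient noise and client sampling also tend to increase the norm, and [1] reports growing norms in its experiments. We therefore do not claim that our mechanism causes the accuracy drop measured there.

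## 7 Conclusion

On scale-invariant losses, local steps can turn a temporary excess of weight decay into a permanent error. We located the critical weight decay on an explicit instance and characterized the non-increasing schedules that make all tame unclipped runs stationary. We also showed that a fixed clipping threshold can defeat those schedules. Extending the characterization to noisy gradients and to several normalized blocks remains open.

## A Supplementary proofs

### A.1 Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Drop the index $t$, and put $\theta=\theta^{t-1}$. Write the $k$-th local iterate of client $i$ as $(1-u)^kr_{t-1}v_k^i$. Scale invariance gives
$$v_0^i=\theta,\qquad v^i_{k+1}=v^i_k-\eta(1-u)^{-2k-1}\nabla F_i(v^i_k).$$
Thus $x^t=(1-u)^\tau r_{t-1}\bar v$, where $\bar v=\frac1M\sum_iv_\tau^i$. Since $\nabla F_i(v_k^i)=\nabla F_i(\theta)+O(\eta)$,
$$\bar v=\theta-Sg+O(\eta^2),\qquad \tau\eta\le S=\tau\eta(1+O(u)).$$
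Orthogonality gives
$$\langle\theta,\nabla F_i(v_k^i)\rangle=\langle\theta-v_k^i,\nabla F_i(v_k^i)\rangle=k\eta\|\nabla F_i(\theta)\|^2+O(\eta(\eta+u)).$$
Expanding $\|\bar v\|^2=1+2\langle\theta,\bar v-\theta\rangle+\|\bar v-\theta\|^2$, we obtain
$$\|\bar v\|^2=1-\tau(\tau-1)\eta^2\big(\zeta(\theta)^2+\|g\|^2\big)+\tau^2\eta^2\|g\|^2+O(\eta^2(\eta+u)).$$
Squaring proves (1). Taylor's formula gives
$$F(\bar v)\le F(\theta)-\tau\eta\|g\|^2+O(\eta^2\|g\|+\eta^2\|g\|^2+\eta^4).$$
Young's inequality yields the first part of (2). The second part follows from $\bar v=\theta+O(\eta)$. ∎

**Proof of Theorem 1.** There is $\delta>0$ such that $\|\nabla F\|\ge\delta$ on the part of $\Omega$ where $F\ge c-\delta$. For small $\bar\eta$, (2) shows that $F$ decreases in a round starting there, and increases by at most $\delta$ in any round. Hence the directions stay in $\Omega$.

Since $\eta_s=h_s/z_{s-1}^2$, equation (1) reads
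$$z_s^4-z_{s-1}^4=2\tau h_s^2\big(\|g_s\|^2-(\tau-1)\zeta(\theta^{s-1})^2+e_s\big).\tag{6}$$
In particular, $|z_s^4-z_{s-1}^4|\le Ch_s^2$. Multiply the first inequality of (2) by $z_{s-1}^4$ and sum by parts. As $F$ is bounded,
$$\sum_{s\le t}z_{s-1}^4\eta_s\|g_s\|^2\le C(1+H_t).$$
Because $h_s^2\le\bar\eta\, z_{s-1}^4\eta_s$, this gives $\sum_{s\le t}h_s^2\|g_s\|^2\le C\bar\eta(1+H_t)$.

By compactness, for each $\beta'>0$ there is $C'$ with
$$|\zeta(\theta)^2-\zeta(\theta^*)^2|\le\beta'+C'\|\nabla F(\theta)\|^2\qquad\text{on }\Omega .$$
Sum (6), and choose first $\beta'$ and then $\bar\eta$ small. ∎

### A.2 Proof of Theorem 2

#### A.2.1 One round on the instance

Consider a round on (3) that maps $(r,\phi)$ to $(r^+,\phi^+)$. For a radius $\varrho$, put $\eta(\varrho)=l/\varrho^2$, $\alpha(\varrho)=lA/\varrho$ and $a(\varrho)=\min\{\eta(\varrho),\alpha(\varrho)\}$.

Suppose a client is at radius $\varrho$, and its angular derivative has magnitude $m\le\kappa$. Its clipping factor is
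$$\omega=\min\Big\{1,\frac{\alpha(\varrho)}{\sqrt{m^2\eta(\varrho)^2+u^2}}\Big\}.$$
Put $q(m,\varrho)=\omega m\eta(\varrho)$. The step turns the iterate by an angle $s$ and changes its radius to $\varrho'$, where
$$\tan s=\frac{q(m,\varrho)}{1-\omega u},\qquad \varrho'=\frac{1-\omega u}{\cos s}\,\varrho .\tag{7}$$
We use three facts, valid when $\tau u\le\epsilon_0$.

**(F1)** The function $q$ is non-decreasing in $m$ and non-increasing in $\varrho$. Also, $q/m$ is non-increasing in $m$, and $\varrho^3q$ is non-decreasing in $\varrho$. These properties hold for both branches of the minimum.

**(F2)** We have $a\eta/\sqrt{\eta^2+u^2}\le q(1,\varrho)\le a$, with $a$ and $\eta$ evaluated at $\varrho$. If $a\ge3D/(4\tau)$, then $u/\eta\le1/90$, so $q(1,\varrho)\ge0.9999a$.

**(F3)** For fixed $m>0$, the angle $s$ decreases with $\varrho$. Indeed, $\cot s=(1/\omega-u)/(m\eta)$, which increases with $\varrho$ where $\omega=1$. Where $\omega<1$, it equals $\alpha^{-1}\sqrt{1+u^2/(m\eta)^2}-u/(m\eta)$. Hence $\varrho\,\partial_\varrho\cot s\ge(1/\omega-2u)/(m\eta)>0$.

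From now on, $a$, $\eta$, $\alpha$ and $q$ without arguments mean $a(r)$, $\eta(r)$, $\alpha(r)$ and $q(1,r)$.

**Lemma 2.** *Let $\phi\in[0,D]$, $a\le0.41D$ and $\tau u\le\epsilon_0$. Then:*

*(a) $\phi^+\in[0,D]$ and $0.9718\le r^+/r\le1.115$;*

*(b) if $a\ge3D/(4\tau)$, then $\phi^+\ge D/20$;*

*(c) if $a\le D/\tau$, then $\log(r^+/r)\le-0.07\tau^2q^2-uq/(2\eta)$;*

*(d) if $a\ge0.387D$, then $r^+\ge r$.*

**Proof.** *Local steps.* By (7), all local radii are at least $(1-\epsilon_0)r$, where $\epsilon_0\le1/480$. By (F1), every step satisfies
$$s\le\tan s\le\frac{\kappa q}{(1-\epsilon_0)^3(1-u)}\le b:=1.017q\le0.417D .$$
All local radii are therefore at most $re^{\tau b^2/2}\le1.115r$.

Each step is directed toward the client's minimizer and overshoots it by at most $b$. Hence the final angles $y_1,y_2$ satisfy
$$-b\le y_1\le\phi+b,\qquad \phi-b\le y_2\le D+b .$$

Call a step *full* if it starts at angular distance at least $\nu$ from the client's minimizer. Full steps have $m=\kappa$ for client 1 and $m=1$ for client 2. By (F1), they satisfy
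$$s\ge(1-b^2/3)\,e^{-3\tau b^2/2}\,q .$$
This is at least $0.71q$ in general, and at least $0.99q$ when $q\le D/\tau$.

Say that client 1 *arrives* if one of its steps starts at an angle below $\nu$. Say that client 2 arrives if one of its steps starts above $D-\nu$. A client that arrives ends within $b'=\max\{b,\nu\}$ of its minimizer. A client that does not arrive takes $\tau$ full steps in one direction.

*Averaging.* Let $\varrho_1,\varrho_2$ be the final radii, and put $\Gamma=y_2-y_1$. Then $|\Gamma|\le1.834D<0.46$. Plane geometry gives
$$\frac{\varrho_1+\varrho_2}2\cos\frac\Gamma2\le r^+\le\max\{\varrho_1,\varrho_2\}\cos\frac\Gamma2,\tag{8}$$
$$\tan\Big(\phi^+-\frac{y_1+y_2}2\Big)=\frac{\varrho_2-\varrho_1}{\varrho_2+\varrho_1}\tan\frac\Gamma2 .$$
The two radii differ by a factor of at most $1.12$. Therefore $\phi^+=(1-\xi)y_1+\xi y_2$ for some $\xi\in[0.47,0.53]$.

*Parts (a) and (b).* If client 2 arrives, then
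$$\phi^+\ge0.47D-b'\ge D/20.\tag{9}$$
Otherwise, $\phi^+\ge0.47\cdot0.71\tau q-0.53b\ge0.3\tau q$. With (F2), this proves (b) and $\phi^+\ge0$. The same argument for client 1 gives $\phi^+\le D$. The bounds on $r^+$ follow from (8), since $(1-\epsilon_0)\cos(0.917D)\ge0.9718$.

*Part (c).* If some client does not arrive, then $\Gamma\ge0.99\tau q-b$. If both arrive, then $\Gamma\ge D-2b'\ge0.89D$. In either case $\Gamma\ge0.89\tau q$. The first step of each client has $\omega\ge q/(\kappa\eta)$ by (F1). Thus (7) and (8) give
$$\log\frac{r^+}r\le-\frac{uq}{\kappa\eta}+\frac{\tau b^2}2-\frac{\Gamma^2}8\le-\frac{uq}{2\eta}+(0.026-0.099)\tau^2q^2 .$$

*Part (d).* We claim that some client reaches radius $e^{D^2}r$. Suppose not. Then $a(\varrho)\ge0.387e^{-1/8}D>0.3415D$ at all local iterates. By (F2) and $s\ge(1-b^2/3)\tan s$, every full step has
$$s\in[s_-,s_+]:=[0.34D,\ 0.417D].$$
It increases $\log\varrho$ by at least $s_-^2/2+\log(1-u)\ge0.056D^2$. Since $\tau\ge20$, we obtain a contradiction once we find a client whose steps are all full.

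Put $\Delta=s_+-s_-$. Suppose that a client's initial distance $d_0$ to its minimizer satisfies
$$ns_++\Delta+\nu<d_0<(n+1)s_--\nu\tag{10}$$
for some integer $n\ge0$. Let $d_k$ be its signed distance after $k$ steps, and let $s_k$ be the size of the next step. The first $n$ steps are full, and they lead to
$$\Delta+\nu<d_n<s_--\nu .$$
While steps are full, the radius grows, so their sizes decrease by (F3). Induction on $j$ now gives
$$d_{n+2j}=d_n-\sum_{i<j}(s_{n+2i}-s_{n+2i+1})\in[d_n-\Delta,\ d_n],\qquad d_{n+2j+1}\le d_n-s_-<-\nu .$$
The client therefore alternates sides, and all its steps are full.

For $n=0,1,2$, condition (10) says that $d_0/D$ lies in
$$(0.078,\,0.339),\qquad(0.495,\,0.679),\qquad(0.912,\,1.019),$$
respectively. The two initial distances sum to $D$. Either the larger one lies in the second or third interval, or the smaller one lies in $[0.088D,\,0.321D]$. So (10) holds for some client, which proves the claim.

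One client thus ends at radius at least $(1-\epsilon_0)e^{D^2}r$, and the other at radius at least $(1-\epsilon_0)r$. By (8) and the inequality of arithmetic and geometric means,
$$\log\frac{r^+}r\ge\frac{D^2}2+\log(1-\epsilon_0)+\log\cos(0.917D)\ge(0.5-0.034-0.425)D^2>0.\qquad∎$$

#### A.2.2 Proof of the theorem

Assume $\phi_{t-1}\in[0,D]$ and $a_t\le0.41D$, as holds for $t=1$. Lemma 2(a) gives $\phi_t\in[0,D]$. If $a_t\ge0.387D$, then $a_{t+1}\le a_t$ by Lemma 2(d). Otherwise $a_{t+1}\le0.387D/0.9718^2<0.41D$. This proves the first assertion.

Now let $t\ge t_0$ and $a_t\ge3D/(4\tau)$. If $a_t\ge D/\tau$, then
$$a_{t+1}\ge(1-\epsilon_0)a_t/1.115^2\ge3D/(4\tau).$$
Otherwise, Lemma 2(c) and (F2) give $r_t\le e^{-0.039D^2}r_{t-1}$, so
$$a_{t+1}\ge(1-D^2/30)\,e^{0.039D^2}a_t\ge a_t .$$
The lower bound on $a_t$ therefore persists. Lemma 2(b) and (4) give the gradient bound. ∎

### A.3 Proof of Theorem 3

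Choose $\Omega$ in Theorem 1 to contain the arc $[0,D]$ and exclude the maximum of $F$. All limits below are as $\epsilon\to0$.

For small $\epsilon$ we have $e^{-2w}\le P_t\le1$, and $P_{\lfloor s/\epsilon\rfloor}\to e^{-w(1-e^{-s})}$. Put $\Lambda_t=2\tau(\tau-1)H_t$. Dominated convergence gives, for $S\in(0,\infty]$,
$$\Lambda_{\lfloor S/\epsilon\rfloor}\to K(S):=2\tau(\tau-1)\lambda^2\int_0^Se^{-2s+4w(1-e^{-s})}\,ds .$$
The substitution $y=e^{-s}$ shows that $K(\infty)=\tau(\tau-1)\lambda^2\Psi(w)$. Likewise, $H_\infty$ stays bounded.

Fix $\delta\in(0,1)$. Let $t_\delta$ be the first $t$ with $z_t<\delta$, and put $A_0=3e^{2w}/\delta$. If $\delta\le z_{t-1}\le2$, then $\eta_t=O(\sqrt\epsilon)$, and the local radii lie in $[r_{t-1}/2,\,2r_{t-1}]$. Consequently,
$$\|g+u_tx/l_t\|\le2\kappa e^{2w}/\delta+O(\sqrt\epsilon)\le A_0,$$
so round $t$ is unclipped. Applying Theorem 1 inductively, we obtain $z_t\le2$ and
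$$z_t^4=1-\Lambda_t+o(1)\qquad\text{uniformly in }t\le t_\delta .\tag{11}$$

**Below the threshold.** Suppose $K(\infty)<1$, and take $\delta^4=(1-K(\infty))/2$. By (11), $t_\delta=\infty$. Hence $l_t/4\le\eta_t\le C\sqrt\epsilon$ for all $t$.

The minimum is nondegenerate, so $F-F(\theta^*)$ and $\|\nabla F\|^2$ are comparable on $\Omega$. With $E_t=F(\theta^t)-F(\theta^*)$, inequality (2) gives
$$E_t\le(1-c\eta_t)E_{t-1}+C\epsilon\eta_t$$
for some $c>0$. Thus $E_t\le E_0\exp(-c\sum_{s\le t}\eta_s)+C\epsilon/c$. For $t\ge1/\epsilon$, the sum is at least a constant times $\epsilon^{-1/2}$. This proves (a). For one local step we have $K\equiv0$, so the same proof applies to every $w$.

**Above the threshold.** Suppose $K(\infty)>1$. Choose a finite $S$ with $K(S)>1$, and then $\delta$ with
$$\delta^2<\lambda^2\int_S^{S+1}e^{-2s}\,ds .$$
By (11), $t_\delta\le S/\epsilon$, and $r_{t_\delta}<\delta$. For small $\epsilon$, Condition 1 holds and $\epsilon\le\epsilon_0$.

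Suppose that $a_t<3D/(4\tau)$ for all $t_\delta<t\le(S+1)/\epsilon$. By Lemma 2(c), the radius decreases in these rounds. So $r\le1\le A$ and $u\le\eta$, and (F2) gives $q\ge l/(\sqrt2\,r)$. Lemma 2(c) then yields
$$r_t^2\le r_{t-1}^2(1-0.1\tau^2q^2)\le r_{t-1}^2-l_t^2 .$$
The sum of $l_t^2$ over $S/\epsilon<t\le(S+1)/\epsilon$ exceeds $\delta^2$ for small $\epsilon$, which is impossible. Hence Theorem 2 applies with some $t_0\le(S+1)/\epsilon$. This proves (b). ∎

### A.4 Proof of Theorem 4

#### A.4.1 Sufficiency

We first record a stability statement, valid for $A=\infty$ and every $\tau\ge1$.

**(S)** *There is $\beta>0$ with the following property. If $T_{t_0}\le\beta r_{t_0}^4$ and $\sum_{t>t_0}u_t\le\beta$, then Lemma 1 applies to all rounds $t>t_0$, and $r_t\in[r_{t_0}/2,\,2r_{t_0}]$ in those rounds.*

Indeed, while the radius stays in this interval, the squares $\eta_t^2$ sum to at most $16\beta$. By (1), $|\log(r_t/r_{t-1})|\le C(\eta_t^2+u_t)$. For small $\beta$, (S) follows by induction.

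Assume (ii), and take a tame run. Then $\liminf T_t/r_t^4=0$, so (S) applies at some $t_0$. Hence $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. By (2), $\sum\eta_t\|g_t\|^2<\infty$, and $\|g_{t+1}-g_t\|\le C\eta_t$ for $t>t_0$. Therefore
$$\big|\|g_{t+1}\|^3-\|g_t\|^3\big|\le C\eta_t(\|g_t\|^2+\eta_t^2)$$
is summable. So $\|g_t\|$ converges, and its limit must be zero.

For $\tau=1$, orthogonality gives $r_t\ge P_\infty r_0>0$. The same argument then needs only the Robbins–Monro conditions.

#### A.4.2 Necessity

Take $u_t=0$. Suppose first that $\sum l_t<\infty$. Choose any instance with nonconstant $F$, a noncritical $\theta^0$, and a large $r_0$. By (S), the run is tame. By (2), its direction moves by at most $4C\sum l_t/r_0^2$ in total. For large $r_0$, the gradient therefore stays away from zero.

It remains to treat $\liminf R_t>0$. Choose $c_0\in(0,1]$ with $R_t\ge c_0$ for all $t$, and put $B=8/c_0$.

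**The losses.** Use longitude $\phi$ and latitude $\psi$ on $\mathbb R^3$. Away from the poles, set
$$F_\pm=\mp\int_0^\psi\sigma(y)\,dy+\delta\,p(\phi,\psi),\qquad p=-\cos\phi+\psi^2\sin\phi .$$
The smooth even function $\sigma$ and the number $\delta>0$ are chosen below. The clients are mirror images in the equator, so a global model on the equator stays there. On the equator, $\|\nabla F(\theta)\|=\delta|\sin\phi|$.

First let $\delta=0$ and $\sigma(0)=1$. Rescale a round so that it starts at radius $1$ with learning rate $\eta$. Client $+$ moves in a meridian plane, with horizontal coordinate $X$ and height $Z$:
$$(X,Z)\leftarrow(X,Z)+\frac{\eta\,\sigma(\psi)}{X^2+Z^2}\,(-Z,X).$$
Its first step leads to $(1,\eta)$. If $X$ stays positive, the round multiplies the norm by the final value of $X$, which we call $\rho(\eta)$.

*Step 1: strong shrinkage.* Put $m=1/(\tau-1)$ and $\psi_0=\arctan\frac1{2\tau}$. Begin with a profile such that $m\le\sigma\le1$, with $\sigma=m$ for $|\psi|\ge\psi_0$. While $X>0$, both $Z$ and the latitude increase.

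If $\eta\le1/(2\tau)$, every step has length at most $\eta$. Otherwise, each of the last $\tau-1$ steps has length less than $m$. In both cases $X$ stays positive. Since each step is orthogonal to the iterate, we also have $X^2+Z^2\le2+\eta^2$. Each of the last $\tau-1$ steps therefore lowers $X$ by at least $m\eta^2/(2+\eta^2)$, and
$$0<\rho(\eta)\le\frac{2}{2+\eta^2}.\tag{12}$$

*Step 2: an upper barrier.* By compactness, all iterates with $\eta\le B$ have latitude below some $\psi_1\in(\psi_0,\pi/2)$. Modify $\sigma$ beyond $\psi_1$ so that $|\sigma|\le m$ there, and so that $\sigma<0$ on $[\psi_2,\pi/2)$ for some $\psi_2\in(\psi_1,\pi/2)$. Then (12) still holds for $\eta\le B$.

For $\eta\ge B$, induction shows that the last $\tau-1$ steps have length less than $m$. Indeed, the iterates stay at distance less than $1$ from $(1,\eta)$, where $0<X<2$ and $\tan\psi>(\eta-1)/2$. Thus $0<\rho<2$. Moreover, $\rho>1$ for $\eta\ge B':=\max\{B,\,1+2\tan\psi_2\}$. Put
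$$B''=\max\Big\{B',\ 2\max_{\eta\le B'}\eta/\rho(\eta)^2\Big\}.$$
The iterates with $\eta\le B''$ avoid a neighborhood of the poles. Cut off $\sigma$ and $p$ smoothly and symmetrically inside a smaller neighborhood. The losses now satisfy Assumption 1.

*Step 3: the perturbation.* Let $\rho_\delta(\eta,\phi)$ be the norm ratio of a round. For small $\delta$ and $\eta\le B''$, it is positive and jointly smooth. At $\eta=0$ it equals $1$, and its $\eta$-derivative vanishes by orthogonality. Hence $(\rho_\delta^{-4}-1)/\eta^2$ extends continuously to $\eta=0$. By (12), this quotient is at least $2$ when $\delta=0$ and $\eta\le B$. Compactness gives, for all small $\delta$,
$$\rho_\delta^{-4}\ge1+\eta^2\quad(\eta\le B),\qquad\qquad \rho_\delta\le2\ \text{ and }\ \eta/\rho_\delta^2\le B''\quad(\eta\le B'').\tag{13}$$

Since $\partial_\phi p=\sin\phi+\psi^2\cos\phi$, a round starting at $\phi=0$ changes the longitude by
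$$-\delta\eta\sum_{k=0}^{\tau-1}\frac{(\psi^{(k)})^2}{X^{(k)}X^{(k+1)}}+O(\delta^2).$$
Here the superscripts denote the local iterates for $\delta=0$. At $\phi=\pi$ the sign is reversed. The sum is positive and continuous for $\eta\in[1,B'']$. Fix $\delta>0$ so small that (13) holds and
$$\sin\phi=0\ \text{ and }\ 1\le\eta\le B''\quad\Longrightarrow\quad\sin\phi^+\ne0.\tag{14}$$

**The run.** Start on the equator with $\eta_1=B$. By (13) and monotonicity of the schedule, $\eta_{t+1}\le l_t/r_t^2\le B''$ for all $t$. So the run is tame.

We claim that $\eta_t>1$ infinitely often. If $\eta_t\le1$, then (13) gives $r_t^4\le r_{t-1}^4-l_t^2/2$. If this held for all $t>t_1$, we would have
$$r_{t_1}^4\ge T_{t_1}/2.\tag{15}$$
This is impossible when $\sum l_t^2=\infty$. Otherwise, put $Y_t=r_t^4/T_t$. We show by induction that $Y_t\le c_0/4$ for all $t\ge1$, which also contradicts (15).

If $\eta_t\ge B$, as is the case for $t=1$, then
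$$Y_t\le\frac{16\,r_{t-1}^4}{T_t}=\frac{16}{\eta_t^2R_t}\le\frac{c_0}4 .$$
If $\eta_t<B$ and $Y_{t-1}\le c_0/4$, then $c_0(1+R_t)\le2R_t$ gives
$$\eta_t^2=\frac1{Y_{t-1}(1+R_t)}\ge\frac1{R_t},\qquad\text{so}\qquad Y_t\le Y_{t-1}\,\frac{1+1/R_t}{1+\eta_t^2}\le Y_{t-1}.$$
This proves the claim.

Finally, suppose that $\nabla F(\theta^t)\to0$, that is, $\sin\phi_t\to0$. Along a subsequence, $\eta_t$ converges in $[1,B'']$ and $\phi_{t-1}$ converges to $0$ or $\pi$. Continuity of the round map then contradicts (14). ∎

### A.5 Proof of Theorem 5

**Part (a).** First keep $u_t=u$ forever. We claim that $a_t\ge3D/(4\tau)$ infinitely often.

Suppose not. Then Lemma 2(c) applies to all late rounds. The radius is bounded, and
$$\log(r^+/r)\le-y/2,\qquad\text{where }y=q^2+uq/\eta\le1 .$$
There are three cases.

- If $q=\eta$, then $y\ge2\sqrt u\,l/r^2$.
- If $q<\eta\le u$, then $y\ge u\alpha/\sqrt{\eta^2+u^2}\ge lA/(\sqrt2\,r)$.
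- If $q<\eta$ and $u<\eta$, then $q\ge\alpha/\sqrt2$. Hence $y\ge\alpha^2/2+uAr/\sqrt2\ge lA\sqrt{uA/r}$.

Since $r$ is bounded, in all cases $y\ge c\,l/\sqrt r$ for a constant $c>0$. It follows that $\sqrt{r^+}\le\sqrt r-cl/8$. This contradicts $\sum l_t=\infty$ and proves the claim.

Choose a large $N$ with $a_{N+1}\ge3D/(4\tau)$, and switch off the weight decay after round $N$. This does not change $a_{N+1}$. If $\lim l_t>0$, then $l_{t+1}/l_t\to1$, and Theorem 2 finishes the proof.

Suppose instead that $l_t\to0$, and let $t>N$. If $a_t\ge3D/(4\tau)$, then $r_{t-1}\le4\tau Al_t/(3D)$. Otherwise $r_t\le r_{t-1}$ by Lemma 2(c). With Lemma 2(a), this gives $r_t\le2\tau Al_N/D$ for all $t\ge N$.

For large $N$, all later local radii are therefore below $1/A$. Every full step is then clipped and has Euclidean length $\ell=l_tA$, and no step is longer. All steps are orthogonal to the iterate, and $\tau\ell^2/r^2=\tau a^2\le1$.

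Lemma 2(b) gives $\phi_{N+1}\ge D/20$. We show that each later round preserves this bound. If client 2 arrives, it follows from (9). Otherwise, client 2 takes $\tau$ steps of length $\ell$ in the positive direction.

For arbitrary step lengths $\ell_k\in[0,\ell]$, let $n_k=(r^2+\sum_{j<k}\ell_j^2)^{1/2}$ be the successive radii. The total absolute turning is $\Theta=\sum_k\arctan(\ell_k/n_k)$, and
$$\frac{\partial\Theta}{\partial\ell_j}=\frac{n_j}{n_{j+1}^2}-\sum_{k>j}\frac{\ell_j\ell_k}{n_kn_{k+1}^2}\ge\frac{n_j^2-\tau\ell^2}{n_jn_{j+1}^2}\ge0 .$$
Hence $\varrho_1\le\varrho_2$ and $|y_1-\phi|\le y_2-\phi<\pi/2$. It follows that
$$\varrho_1\sin(y_1-\phi)+\varrho_2\sin(y_2-\phi)\ge0,$$
so $\phi^+\ge\phi$. Thus $\phi_t\in[D/20,D]$ for all $t>N$, and (4) applies.

**Part (b).** For $A=\infty$, Theorem 2 and Lemma 2(a) give $l_t/r_t^2\le0.41D/0.9718^2$. The run is therefore tame, and Theorem 4 applies.

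For $N=0$ and large $r_0$, statement (S) keeps all iterates of this unclipped run at radius at least $r_0/2$. Their gradients have norm at most $2\kappa/r_0\le A$, so FedNAR produces the same run. ∎
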